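# The Cost of Active Object Localization under Dead-Reckoning Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many views an active sensor needs to find a target when its dead-reckoning errors accumulate. The search space is a periodic 3D grid of $N$ cells without landmarks. The sensor has a bounded field of view, finitely many commands and a noisy recognition algorithm with finitely many outputs, and it may slip before every view. We show that one exponent $\kappa\in(1,\infty]$, determined by the sensor, governs the problem. If $\kappa$ is finite, the optimal number of views is $N^{\kappa+o(1)}$ for localization within a sufficiently large constant radius, and $N^{\min(\kappa,2)+o(1)}$ for detection. If $\kappa$ is infinite, detection takes $\Theta(N^2)$ views, but for large $N$ no sequence of images localizes the target. For a binary classifier that inspects one cell, we find the exact boundary between these two cases. We also give sensors for which feedback strictly lowers the exponent.

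## 1. Introduction

In 1921, Pólya showed that a random walk on a three-dimensional grid may never return to its starting point [15]. The position error of a camera that relies on dead-reckoning behaves like such a walk. A camera that has glimpsed something promising therefore cannot count on seeing it again. This affects two tasks of visual search:

- **Detection**: decide whether the scene contains the target.
- **Localization**: given that it does, say where the target is relative to the sensor.

Andreopoulos and Tsotsos [2] formulated active localization as the problem of raising a cell of a Bayesian target map above a threshold within a cost bound. They proved it NP-Hard, and showed that dead-reckoning errors create tradeoffs between the two tasks and can make the fusion of views harmful. Their work suggests a quantitative question. *If the searcher models these errors correctly and chooses its views optimally, what does each task cost?*

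With exact motion both tasks take $O(N)$ views, since one can run a sequential test [16] at each of the $N$ cells. In this paper we show that, in the model of Sec. 2, any fixed positive rate of error changes the answer to the following.

| Search exponent | Detection | Localization |
|---|---|---|
| $1<\kappa\le 2$ | $N^{\kappa+o(1)}$ | $N^{\kappa+o(1)}$ |
| $2<\kappa<\infty$ | $\Theta(N^2)$ | $N^{\kappa+o(1)}$ |
| $\kappa=\infty$ | $\Theta(N^2)$ | impossible |

All three regimes occur, and the lower bounds hold for every adaptive policy.

The closest earlier work that we know is by Castro and Tánczos [4]. They find the signal strength needed for adaptive detection of a target that jumps to uniformly random cells, given roughly $N$ measurements, and they leave larger budgets for future work. We treat local motion, a fixed signal strength, all budgets and both tasks. Other papers consider targets of constant velocity [10], sensors that see every cell at once [1, 3, 11, 14], or an unsteered observer of a hidden renewal process [8, 13].

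Several of our ideas come from elsewhere. (i) The exponent $\kappa$ is a controlled analogue of the critical moment of a directed polymer, whose minimum with 2 governs the polymer's fluctuation field (see [9]). (ii) Expansions over contact times and finite-size moment criteria come from pinning models [5, 7]. (iii) The competition between a local test and a global count is familiar from sparse mixtures [6]. The main new step is a moment bound on the target map that holds up to the exact critical exponent, uniformly over time, search space size and feedback policy.

## 2. Problem Formulation

**Definition 1. (Search Space)** The search space is $\mathcal C=(\mathbb Z/L\mathbb Z)^3$, with $N=L^3$ cells. We write $|x|$ for the sup-norm distance from $x$ to $0$. The target is stationary, and $X_n$ denotes its cell in the sensor's coordinate frame at view $n$.

As in [2], a dead-reckoning error is a reflection-free rigid transformation. On the grid these are the maps $x\mapsto Ox+t$, where $O$ is a rotation of the cube and $t\in\mathbb Z^3$.

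**Assumption 1. (Motion)** There is a finite set $V$ of commands. Command $v$ applies to the target's coordinates an independent random rigid transformation, with a finitely supported law and transition matrix $R_v$. An independent slip follows, with transition matrix
$$Q(x,x)=1-s,\qquad Q(x,x\pm e_i)=s/6,\qquad 0<s\le\tfrac12 .$$
We put $P_v=R_vQ$. One command, called *hold*, has $R_v=I$.

**Assumption 2. (Recognition)** After each command $v$, the recognition algorithm returns an output $y$ from a finite set. Given the past and the target's current cell $x$, the output has law $f_v(y|x)>0$. With no target it has law $f_v(y)>0$. There is a finite field of view $F\ni0$ such that $f_v(y|x)=f_v(y)$ for $x\notin F$.

**Assumption 3. (Informative Output)** For some command $v^*$ and some set $\mathcal Y^*$ of outputs, $f_{v^*}(\mathcal Y^*|x)\ge f_{v^*}(\mathcal Y^*)$ for all $x$, with strict inequality for some $x$.

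These assumptions hold throughout. The sensor is known and does not depend on $L$, and $L$ is sufficiently large. Positive constants $c,C$ may depend on the sensor and on fixed parameters such as $p$ and $\theta$. They do not depend on $L$, the time or the policy.

A *policy* chooses each command $v_n$ from the earlier outputs $Y_1,\dots,Y_{n-1}$. Our lower bounds extend to randomized policies by conditioning on the random seed. We write $\mathbb P_0$ for the law with no target, and $\mathbb P_1$ for the law with one target and $X_0$ uniform.

**Definition 2. (Search Costs)** Let $\frac12<\theta<1$. The cost $T_{\rm det}(\theta)$ is the least number of views with which some policy and test answer correctly with probability at least $\theta$ under both $\mathbb P_0$ and $\mathbb P_1$. The cost $T_{\rm loc}(r,\theta)$ is the least $T$ for which some policy, stopping time $\tau\le T$ and estimate $\hat x$ satisfy $\mathbb P_1(|X_\tau-\hat x|\le r)\ge\theta$.

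Charging each command its own positive cost changes these quantities only by constant factors.

Let $\ell_k(x)=f_{v_k}(Y_k|x)/f_{v_k}(Y_k)$, and fix $\Lambda$ such that always $\Lambda^{-1}\le\ell_k\le\Lambda$. The *weight* of a path $x_m,\dots,x_n$ is
$$\prod_{k=m+1}^nP_{v_k}(x_{k-1},x_k)\,\ell_k(x_k).$$
A *contact* of the path is a time $k>m$ with $x_k\in F$. At all other times $\ell_k(x_k)=1$. Let $A_{m,n}(x,z)$ be the total weight of the paths from $x$ to $z$, and put $A_n=A_{0,n}$. Given the starting cell, the joint probability of a path and an output sequence is the path's weight times the $\mathbb P_0$-probability of the outputs.

**Definition 3. (Target Map)** The target map $\mu_n$ is the posterior law of $X_n$ under $\mathbb P_1$. By Bayes' rule,
$$\mu_n=\mu_0A_n/W_n,\qquad W_n=\mu_0A_n\mathbf 1,$$
where $\mu_0$ is uniform. The normalizer $W_n$ is the likelihood ratio of the first $n$ outputs. The *peak* of the map is $m_n=N\max_x\mu_n(x)$.

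Paths and weights also make sense on $\mathbb Z^3$, where we define the central quantity.

**Definition 4. (Search Exponent)** On $\mathbb Z^3$, let $a_n(p)$ be the maximum of $\mathbb E_0[A_n(0,0)^p]$ over all policies. With $\inf\emptyset=\infty$, set
$$\kappa=\inf\{p\ge1:\ a_n(p)>1\text{ for some }n\}.$$

Since $L^p$ norms increase with $p$, every $p>\kappa$ has $a_n(p)>1$ for some $n$.

We record four elementary properties. Put $M=2L^2$. Fixing the outputs fixes the commands, and we call the Markov chain with transitions $P_{v_1},P_{v_2},\dots$ the *motion chain*. Properties (P1) and (P2) hold for every output sequence, for paths of any length on $\mathbb Z^3$ and of length at most $M$ on $\mathcal C$.

**(P1) Spreading.** Each $k$-step transition probability of the motion chain is at most $h_k=C_0(k+1)^{-3/2}$, where $C_0\ge1$ depends only on $s$. On $\mathcal C$, each $M$-step transition probability is at least $c/N$.

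Indeed, $Q$ commutes with the doubly stochastic matrices $R_v$, so these probabilities are averages of entries of $Q^k$. The Fourier transform of $Q$ lies in $[0,e^{-c|t|^2}]$ on $[-\pi,\pi]^3$, which gives the upper bound. The local central limit theorem [12] gives $Q^M(0,x)\ge cL^{-3}$ on $\mathbb Z^3$ for $|x|\le L$, and hence the lower bound.

**(P2) Escape.** Let $G=\lceil|F|\sum_{k\ge1}h_k\rceil$. From any cell, the motion chain has at most $2G$ contacts with probability at least $\frac12$, by Markov's inequality. The paths with at most $2G$ contacts therefore have total weight at least $c_0=\frac12\Lambda^{-2G}$. In particular, $W_{n+t}\ge c_0W_n$ for $t\le M$.

**(P3) Locality.** One step changes $|x|$ by at most a constant $D$. Thus paths of length at most $cL$ that start in $F$ have the same weights on $\mathcal C$ as on $\mathbb Z^3$. Also, for some constant $k_0$, holding for $k_0$ steps gives $A_{k_0}(0,x),A_{k_0}(x,0)\ge c$ for all $x\in F$, whatever the outputs.

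**(P4) Restarting.** Given the first $m$ outputs, the rest of a policy is again a policy. Conversely, running two policies in succession gives $a_{m+n}(p)\ge a_m(p)a_n(p)$. Hence $\sup_na_n(p)<\infty$ implies $a_n(p)\le1$ for all $n$, and so $\kappa\ge p$.

## 3. Localization is Impossible when the Search Exponent is Infinite

The constrained localization problem of [2] asks whether *some* sequence of sensor states and images raises a cell above a threshold. When $\kappa=\infty$, even this best case fails.

**Theorem 1. (No Localization)** *If $\kappa=\infty$, then for every $n$ and every sequence of commands and outputs,*
$$\max_x\mu_n(x)\le CN^{-1/6}.$$
*Hence $T_{\rm loc}(r,\theta)=\infty$ for fixed $r,\theta$ and large $N$.*

*Proof.* Every output sequence has positive $\mathbb P_0$-probability. Letting $p\to\infty$ in $a_n(p)\le1$ shows that $A_n(0,0)\le1$ always holds on $\mathbb Z^3$. Adding $k_0$ holds at both ends gives $A_n(x,z)\le C$ for $x,z\in F$. For arbitrary $z$, split the paths at their last visit to $F$ and use $\sum h_k<\infty$. This gives
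$$A_n(x,z)\le C\qquad(x\in F,\ \text{all }z).\tag{1}$$
By (P3), Eq. (1) also holds on $\mathcal C$ for $n\le K=\lfloor cL\rfloor$.

If $n<K$, splitting at the first contact gives $(\mu_0A_n)(z)\le(1+Cn)/N$. Since $W_n\ge c_0$, the claim follows.

If $n\ge K$, put $\nu=\mu_{n-K}$ and renumber the last $K$ steps as $1,\dots,K$. Let $w=\nu A_K\mathbf 1$, $o_0=1$, and $o_i=(\nu A_i)(F)$ for $i\ge1$. By (P2), the paths with a contact at time $i$ and at most $2G$ later contacts contribute at least $c_0o_i$ to $w$. A path has this property for at most $2G+1$ values of $i$. Since also $w\ge c_0$,
$$\sum_{i=0}^Ko_i\le Cw.\tag{2}$$

Fix $0\le t<K$. Classify the paths ending at $z$ by their last contact $i\le t$, with $i=0$ if there is none, and by their first contact $j>t$, if any. By (P1) and Eq. (1),
$$(\nu A_K)(z)\le\sum_{i=0}^to_i\Big(h_{K-i}+C\sum_{j>t}h_{j-i}\Big)\le C\sum_{i=0}^t\frac{o_i}{\sqrt{t-i+1}}.$$
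Averaging over $t$ and using Eq. (2) gives $(\nu A_K)(z)\le CwK^{-1/2}$. Now divide by $w$. $\square$

## 4. The Costs of Localization and Detection

Sec. 4.1 states the remaining results and explains them. Secs. 4.2–4.5 contain the proofs.

### 4.1. Statements and Discussion

**Theorem 2. (Search Costs)** *We have $\kappa>1$. For each $\theta\in(\frac12,1)$ the following hold.*

*(i) If $1\le p<\kappa$, then for all $r\ge0$,*
$$T_{\rm loc}(r,\theta)+1\ge c\Big(\frac N{(2r+1)^3}\Big)^p,\qquad T_{\rm det}(\theta)\ge cN^{\min(p,2)}.$$

*(ii) $T_{\rm det}(\theta)\le CN^2$.*

*(iii) If $\kappa<\infty$, there is a radius $r_\theta$, depending only on $\theta$ and the sensor, such that $T_{\rm loc}(r_\theta,\theta)$ and $T_{\rm det}(\theta)$ are at most $N^{\kappa+o(1)}$.*

Theorems 1 and 2 give the table in Sec. 1. The localization exponent is the same for all radii between $r_\theta$ and $N^{o(1)}$. The theorems also connect the best case to the typical case. If fortunate images can raise a cell above a fixed positive threshold in arbitrarily large spaces, then some policy localizes reliably with polynomially many views.

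Next, let $\pi_3=0.3405\ldots$ be the return probability of the simple random walk on $\mathbb Z^3$. The return probability of the walk $Q$ is $\varrho=1-s(1-\pi_3)$.

**Theorem 3. (Binary Classifier)** *Let $F=\{0\}$. Suppose that every command uses the same binary classifier, with false positive rate $\alpha$ and true positive rate $\beta$, where $0<\alpha<\beta<1$. Then, for any command set satisfying Assumption 1,*
$$\kappa<\infty\iff\alpha/\beta<\varrho .$$
*In that case, with $\Delta=(\beta/\alpha-1)\varrho/(1-\varrho)$,*
$$\frac{\log(1/\alpha)}{\log\Delta}\le\kappa\le\frac{\log(1/\alpha)}{\log((1-s)\beta/\alpha)},$$
*where the upper bound requires $(1-s)\beta>\alpha$.*

For example, take $s=\frac12$ and $\alpha=0.1$.

- If $\beta=0.9$, both tasks have the same exponent, which is below $1.54$.
- If $\beta=0.2$, detection takes $\Theta(N^2)$ views. Localization takes polynomially many, but at least $N^{3.24}$.
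- If $\beta=0.14$, detection still takes $\Theta(N^2)$ views, and localization is impossible.

If $\beta=\alpha^{1-1/k}$ for a real $k>1$, both bounds tend to $k$ as $\alpha\to0$. The search exponents are thus dense in $(1,\infty)$.

**Definition 5. (Open-Loop Policy)** A policy is open-loop if its commands are fixed in advance. Its stopping time and its answer may still depend on the outputs.

**Theorem 4. (Value of Feedback)** *For each $s\in(0,\frac12]$ there is $p_0>1$ with the following property. For every $\varepsilon>0$, some sensor with slip probability $s$ has $\kappa\le1+\varepsilon$, while its open-loop policies need $\Omega(N^{p_0})$ views to detect the target or to localize it within a fixed radius.*

### 4.2. Proof of Theorem 2: Lower Bounds

Lemma 1 below shows that $\kappa>1$. Lemmas 1–3 together show that for $1\le p<\kappa$,
$$\mathbb E_1[m_n^p]\le C\qquad\text{for all }n\text{ and all policies}.\tag{3}$$
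We first deduce (i). For any stopping time $\tau\le T$,
$$\mathbb P_1(|X_\tau-\hat x|\le r)\le\frac{(2r+1)^3}N\,\mathbb E_1\max_{n\le T}m_n\le\frac{(2r+1)^3}N\big(C(T+1)\big)^{1/p}.$$
This gives the localization bound.

For detection we may assume $p\le2$. Since $P_v$ is doubly stochastic,
$$\Big|\frac{W_n}{W_{n-1}}-1\Big|=\Big|\sum_{x\in F}(\mu_{n-1}P_{v_n})(x)\,(\ell_n(x)-1)\Big|\le\frac{Cm_{n-1}}N.\tag{4}$$
Apply the chain rule for relative entropy, and bound each term by the corresponding $\chi^2$ divergence. As $m_n\le N$, the laws of the first $T$ outputs satisfy
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\sum_{n<T}\mathbb E_1(m_n/N)^2\le C\sum_{n<T}\mathbb E_1(m_n/N)^p\le CTN^{-p}.$$
Detection requires total variation distance at least $2\theta-1$, so Pinsker's inequality gives $T\ge cN^p$. This proves (i), given Eq. (3).

For the lemmas, let $B_{j,n}$ be the $F\times F$ matrix whose $(x,z)$ entry is the total weight of the $n$-step paths on $\mathbb Z^3$ from $x$ to $z$ with exactly $j$ contacts. Thus $B_{0,0}=I$, and $B_{0,n}=0$ for $n>0$. Write $|B|$ for the largest row sum of $B$, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P_0)$. Put
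$$b_{j,n}=\max_{\rm policies}\big\||B_{j,n}|\big\|_p,\qquad b_j=\sum_nb_{j,n}.$$

**Lemma 1.** *We have $\kappa>1$. For each $1\le p<\kappa$ there is $\gamma\in(0,1)$ such that*
$$b_{j,n}\le C\gamma^j\qquad\text{for all }j,n.\tag{5}$$

*Proof.* The mean $\mathbb E_0\sum_zB_{j,n}(x,z)$ is at most the probability that a true target, started at $x$, makes at least $j$ contacts. By (P2) and (P4), given its past positions and the past outputs, this target makes more than $2G$ further contacts with probability at most $1-c_0$. Applying this after every $2G+1$ contacts gives $\mathbb E_0|B_{j,n}|\le C\rho^j$ for some $\rho<1$. Since $|B_{j,n}|\le\Lambda^j$,
$$\mathbb E_0|B_{j,n}|^p\le C(\Lambda^{p-1}\rho)^j.\tag{6}$$
For $p>1$ close to 1, it follows that $\|A_n(0,0)\|_p\le\sum_jb_{j,n}\le C$. By (P4), $\kappa>1$.

Now let $1\le p<p'<\kappa$. Adding $k_0$ holds at both ends of a policy and using $a_{n+2k_0}(p')\le1$ gives $\|A_n(x,z)\|_{p'}\le C$ for $x,z\in F$. So $|B_{j,n}|$ has $L^{p'}$ norm at most $C$ and $L^1$ norm at most $C\rho^j$. Hölder's inequality gives Eq. (5). $\square$

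Eq. (5) gives no decay in $n$. We obtain it from the fact that a long path with few contacts has a long gap, during which its weight spreads out.

**Lemma 2.** *If Eq. (5) holds for some $p\ge1$, then $b_j\to0$ exponentially for that $p$.*

*Proof.* A gap of length $k$ followed by a contact contributes a matrix of norm at most $\Lambda|F|h_k$. Therefore
$$b_{j,n}\le(\Lambda|F|)^j\sum_{\substack{k_1+\dots+k_j=n\\k_i\ge1}}h_{k_1}\cdots h_{k_j},\qquad b_j\le(\Lambda G)^j.\tag{7}$$
Split a path at its $i$-th contact, and condition on the outputs up to that time. Minkowski's inequality and (P4) give
$$b_{i+j,n}\le\sum_mb_{i,m}\,b_{j,n-m}.$$
Hence $b_{i+j}\le b_ib_j$, and $\lambda=\lim b_j^{1/j}$ exists and is finite.

By Eq. (5), the terms with $n\le\gamma^{-j/2}$ contribute at most $C\gamma^{j/2}$ to $b_j$. For larger $n$, one of the $j$ gaps has length at least $\gamma^{-j/2}/j$. The sum of $h_k$ over such lengths is at most $Cj^{1/2}\gamma^{j/4}$. Split the path at both ends of this gap and argue as above, to get
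$$b_j\le C\gamma^{j/2}+Cj^{1/2}\gamma^{j/4}\sum_{i=0}^{j-1}b_i\,b_{j-1-i}.$$
For every $\eta>0$ we have $b_i\le C_\eta(\lambda+\eta)^i$. Taking $j$-th roots, and letting $j\to\infty$ and then $\eta\to0$, yields
$$\lambda\le\max(\gamma^{1/2},\gamma^{1/4}\lambda).$$
Thus $\lambda\le\gamma^{1/2}<1$. $\square$

**Lemma 3.** *If Eq. (5) holds for some $p\ge1$, then so does Eq. (3).*

*Proof.* We first transfer Lemma 2 to $\mathcal C$. Define $\tilde b_{j,n}$ like $b_{j,n}$, but on $\mathcal C$, for $n\le M$, and set it to zero for $n>M$. Let $\tilde b_j=\sum_n\tilde b_{j,n}$. These numbers also satisfy Eq. (7) and $\tilde b_{i+j}\le\tilde b_i\tilde b_j$.

Choose $J$ with $b_J<\frac12$. By (P3), $\tilde b_{J,n}=b_{J,n}$ for $n\le cL$. Dominated convergence, using Eq. (7), gives $\tilde b_J\le\frac12$ for large $L$. Hence $\tilde b_j\le C2^{-j/J}$. Combining this with Eq. (7) for each fixed $j$, we see that $\sum_{n\ge t}\sum_j\tilde b_{j,n}$ is bounded and tends to zero as $t\to\infty$, uniformly in large $L$.

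For $n\le M$, define on $\mathcal C$
$$g_n=\max_{\rm policies}\Big\|\max_z\sum_{x\in F}A_n(x,z)\Big\|_p.$$
Splitting at the last visit to $F$ gives $g_n\le|F|\sum_{m\le n}\sum_j\tilde b_{j,m}h_{n-m}$. Consequently
$$\sum_{n\le M}g_n\le C,\qquad\epsilon_L:=\sum_{M/2\le n\le M}g_n\to0\quad(L\to\infty).\tag{8}$$

Now condition on the first $n$ outputs, where $n$ is arbitrary, and let $t\le M$. Put
$$u=N\max_z(\mu_nA_{n,n+t})(z),\qquad w=W_{n+t}/W_n,$$
so that $m_{n+t}=u/w$. By (P1) and double stochasticity, $k$ steps of the motion chain started from $\mu_n$ put mass at most $d_k/N$ on each cell, where $d_k=\min(m_n,Nh_k)$. Splitting at the first contact gives
$$u\le d_t+\Lambda\sum_{k=1}^td_k\max_z\sum_{x\in F}A_{n+k,n+t}(x,z).$$
The conditional $L^p(\mathbb P_0)$ norm of $u$ is thus at most $d_t+\Lambda\sum_kd_kg_{t-k}$. By Eq. (8), this is at most $Cm_n$. When $t=M$ it is also at most $C+\Lambda\epsilon_Lm_n$, because $d_k\le C$ for $k\ge M/2$.

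Under the same conditioning, (P2) gives
$$\mathbb E_1[m_{n+t}^p]=\mathbb E_0[w^{1-p}u^p]\le c_0^{1-p}\,\mathbb E_0[u^p].$$
Remove the conditioning and write $z_n=(\mathbb E_1m_n^p)^{1/p}$. For large $L$ we obtain
$$z_{n+M}\le C+\tfrac12z_n,\qquad z_{n+t}\le Cz_n\quad(t\le M).$$
Since $z_0=1$, the sequence $z_n$ is bounded by a constant. $\square$

### 4.3. Proof of Theorem 2: Upper Bounds

Call time $n$ *regular* if $\min_x\mu_n(x)\ge c_1/N$, where $c_1$ is the constant of Lemma 4 below. That lemma and Markov's inequality give the following, for any policy.

$(*)$ In any fixed finite set of times $n\ge M$, at least half are regular, with $\mathbb P_1$-probability $1-O(1/L)$.

**Detection by counting.** Repeat the command $v^*$. Let $S$ count the outputs in $\mathcal Y^*$ at times $M+1,\dots,M+T$, and put $f=f_{v^*}(\mathcal Y^*)$. Under $\mathbb P_0$, $S$ has mean $Tf$ and variance at most $T$.

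Under $\mathbb P_1$, the conditional probability of such an output is always at least $f$. After a regular time it is at least $f+c_2/N$ for a constant $c_2>0$, by Assumption 3 and double stochasticity. The difference between $S$ and the sum of these conditional probabilities has mean zero and variance at most $T$.

Declare the target present if $S>Tf+c_2T/(4N)$. By $(*)$ and Chebyshev's inequality, both error probabilities are at most $CN^2/T+O(1/L)$. This proves (ii).

**Detection by trials.** Fix $p>\kappa$ and $\eta>0$. Lemma 5 below supplies a policy of length $t\le C\log N$, which we call a *trial*, and an event of *success* on which $A_t(0,0)\ge N^{1+\eta}$. The $\mathbb P_0$-probability $\sigma$ of success satisfies
$$cN^{-p(1+\eta)}\le\sigma\le N^{-1-\eta}.$$
By (P3), the trial has the same properties on $\mathcal C$.

Hold for $M$ steps, run $K=\lceil N^{-\eta/2}/\sigma\rceil$ trials, and declare the target present if any trial succeeds. The false positive probability is at most $K\sigma\to0$.

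If a trial starts at a regular time $n$ and succeeds, then
$$W_{n+t}/W_n\ge\mu_n(0)A_{n,n+t}(0,0)\ge c_1N^\eta.\tag{9}$$
A trial with a regular start therefore succeeds with conditional $\mathbb P_1$-probability at least $c_1N^\eta\sigma$. By $(*)$, the false negative probability is at most
$$O(1/L)+\exp(-c_1N^\eta\sigma K/2)\to0.\tag{10}$$
The number of views is $O(N^{p(1+\eta)}\log N)$, and $p(1+\eta)$ can be arbitrarily close to $\kappa$. This proves the detection bound in (iii).

**Localization.** Eq. (9) and $t\le C\log N$ imply that a successful trial with a regular start contains a step $i$ with $W_{i-1}/W_i\le1-\delta$. Here $\delta>0$ depends on $p$ and $\eta$ but not on $L$. Since $\ell_i=1$ outside $F$, we have $\mu_i(F)\ge\delta$ at that step. We now raise this confidence to $\theta'=(1+\theta)/2$, within a radius that does not depend on $p$ or $\eta$.

Let $r_0=\max_{x\in F}|x|$. A path that ends farther than $r_0+Dj$ from $0$ has no contact in its last $j$ steps. Hence
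$$\mu_n\{x:|x|>r_0+Dj\}\le W_{n-j}/W_n.\tag{11}$$
As $\kappa<\infty$, we can fix a sequence of $n_1$ commands and outputs with $A_{n_1}(0,0)=a>1$. Choose an integer $k$ with $a^{-k/2}\le1-\theta'$, and set $r_\theta=r_0+Dkn_1$.

The following *confirmation* starts from a map with $\mu(F)\ge\delta$. First hold for $k_0$ steps, after which $\mu(0)\ge c\delta$. Then execute the fixed commands $kk'$ times, where the constant $k'$ satisfies $c\delta\,a^{kk'/2}\ge1$.

The confirmation has bounded length, so with $\mathbb P_1$-probability at least a constant $c'>0$ every repetition returns the fixed outputs. In that event $W$ grows by a factor of at least $c\delta\,a^{kk'}\ge a^{kk'/2}$ during the repetitions. It therefore grows by at least $a^{k/2}$ during one of the $k'$ groups of $k$ repetitions. By Eq. (11), the map then gives mass at least $\theta'$ to $\{|x|\le r_\theta\}$.

Modify each trial so that it switches to the confirmation as soon as $\mu(F)\ge\delta$, and pad it with holds to a fixed length $t+O(1)$. Stop when $\mu\{|x|\le r_\theta\}\ge\theta'$, and answer $\hat x=0$. A modified trial with a regular start meets this condition with probability at least $c'c_1N^\eta\sigma$. As in Eq. (10), it is met within $K$ trials with probability $1-o(1)$. The answer is thus correct with probability at least $(1-o(1))\theta'\ge\theta$. This proves (iii).

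**Lemma 4.** *There is $c_1>0$ such that, for every policy and every $n\ge M$,*
$$\mathbb P_1\big(\min_x\mu_n(x)<c_1/N\big)\le C/L.$$

*Proof.* Fix the outputs. Condition the motion chain to go from $x$ at time $n-M$ to $z$ at time $n$. By (P1), its expected number of contacts is at most
$$CN|F|\sum_{k=1}^Mh_kh_{M-k}\le C.$$
Jensen's inequality gives $A_{n-M,n}(x,z)\ge(c/N)\Lambda^{-C}=:2c_1/N$. Therefore
$$\mu_n(z)\ge\frac{2c_1}N\cdot\frac{W_{n-M}}{W_n}\qquad\text{for all }z.$$
By Eq. (4), $\log(W_n/W_{n-M})\le C\sum_{k=n-M}^{n-1}m_k/N$. By Eq. (3) with $p=1$, the right side has $\mathbb P_1$-mean at most $CM/N\le C/L$. Markov's inequality gives $\mathbb P_1(W_n>2W_{n-M})\le C/L$. $\square$

**Lemma 5.** *Let $p>\kappa$. For all large $u$, there are a policy on $\mathbb Z^3$ of length $t\le C\log u$ and a set $E$ of its output sequences such that $A_t(0,0)\ge u$ on $E$ and $cu^{-p}\le\mathbb P_0(E)\le1/u$.*

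*Proof.* We use Cramér's change of measure. Choose a policy of length $n_0$ for which $Z=A_{n_0}(0,0)$ has $\varphi=\mathbb E_0Z^p>1$. Repeating it $k$ times gives independent copies $Z_i$ under $\mathbb P_0$, with $A_{kn_0}(0,0)\ge\prod_iZ_i$.

Tilt each copy by $Z_i^p/\varphi$. By convexity of $x\log x$, the tilted mean $\omega$ of $\log Z$ is at least $(\log\varphi)/p$. Put $\zeta=(\log\varphi)/(2p)$ and $k=\lceil\log u/(\omega-\zeta)\rceil$. Let $E$ be the event $|\sum_i\log Z_i-k\omega|\le k\zeta$. On $E$ we have $\prod_iZ_i\ge u$.

For large $u$, the law of large numbers gives $E$ tilted probability at least $\frac12$. Hence
$$\mathbb P_0(E)\ge\tfrac12\varphi^ke^{-pk(\omega+\zeta)}=\tfrac12e^{-pk(\omega-\zeta)}\ge cu^{-p}.$$
The upper bound follows from $\mathbb E_0A_t(0,0)\le1$. $\square$

### 4.4. Proof of Theorem 3

Let $q_k=Q^k(0,0)$ on $\mathbb Z^3$, so that $\sum_{k\ge1}q_k=\varrho/(1-\varrho)$. The Fourier transform of $Q$ is nonnegative, so $q_k$ is the largest entry of $Q^k$. As in (P1), it bounds every $k$-step transition probability of the motion chain.

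Let $\xi_k=\beta/\alpha-1$ if the $k$-th output is positive, and $\xi_k=0$ otherwise. Then $\ell_k(x)\le1+\xi_k\mathbf 1_{x=0}$. Expanding the product of these bounds gives
$$A_n(0,0)\le\sum_{j\ge0}\ \sum_{0=t_0<t_1<\dots<t_j\le n}q_{n-t_j}\prod_{i=1}^j\xi_{t_i}\,q_{t_i-t_{i-1}}.\tag{12}$$
Equality holds if every command is a hold and every output is positive.

Under $\mathbb P_0$ the $\xi_k$ are independent, with $\|\xi_k\|_p=(\beta/\alpha-1)\alpha^{1/p}$. Thus $\|A_n(0,0)\|_p\le\sum_j(\Delta\alpha^{1/p})^j$. By (P4), $\kappa\ge p$ whenever $\Delta\alpha^{1/p}<1$. This gives $\kappa=\infty$ if $\Delta\le1$, and the stated lower bound if $\Delta>1$.

If $\Delta>1$, choose $\zeta\in(0,1)$ with $(\beta/\alpha-1)\sum_{k\ge1}q_k\zeta^k\ge1$. In the equality case of Eq. (12), $\sum_nA_n(0,0)\zeta^n$ then diverges. This is the classical computation for homogeneous pinning [7]. So $A_n(0,0)>1$ with positive probability for some $n$, and $\kappa<\infty$. The condition $\Delta>1$ is equivalent to $\alpha/\beta<\varrho$.

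Finally, a single hold gives $a_1(p)>\alpha((1-s)\beta/\alpha)^p$, which yields the upper bound. $\square$

### 4.5. Proof of Theorem 4

Let $F=\{0,\pm e_1,\pm e_2,\pm e_3\}$. The commands are the translations $x\mapsto x-z$ for $z\in F$. The outputs are the seven cells of $F$ and the label "none".

With no target in $F$, each cell is reported with probability $s/12$. A target at $x\in F$ is reported as $x$ with probability $1-\delta$, and each other output then has probability $\delta/7$. Assumption 3 holds with $\mathcal Y^*=F$. For all $\delta\in(0,1)$ we have $\ell_k\le12/s$.

Consider the policy that translates the last reported cell to $0$, and holds initially and after "none". Keep only the path that follows $n$ reported cells and then returns to $0$. Since $Q(0,z)\ge s/6$ on $F$ and $\sum_{z\in F}Q(0,z)=1$,
$$a_{n+1}(p)\ge c\Big[\sum_{z\in F}\frac s{12}\Big(\frac{12(1-\delta)Q(0,z)}s\Big)^p\Big]^n\ge c\big[(1-\delta)^p2^{p-1}\big]^n.$$
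For $p=1+\varepsilon$ and small $\delta$ this is unbounded, so $\kappa\le1+\varepsilon$.

Under an open-loop policy, the true target follows the motion chain of a fixed command sequence. By (P2), it makes more than $2G$ further contacts with conditional probability at most $\frac12$, and here $G$ depends only on $s$. For such policies, Eq. (6) therefore holds with $\rho=2^{-1/(2G+1)}$ and with $12/s$ in place of $\Lambda$.

Choose $p_0\in(1,2]$ with $(12/s)^{p_0-1}\rho<1$. This choice does not depend on $\delta$. Eq. (5) then holds at $p_0$ when the maxima are restricted to open-loop policies. Lemmas 2 and 3 use only that the class of policies is closed under passing to a continuation, so they apply to this class. Hence Eq. (3) holds at $p_0$ for open-loop policies, and the lower bounds follow as in Sec. 4.2. $\square$

## 5. Discussion

Although exact view planning is NP-Hard in general [2], a fixed sensor can approach its optimal exponent with a simple plan. It repeats one finite decision tree, which does not depend on the size of the search space. Each trial waits for a rare run of evidence strong enough to overcome the prior odds before the target drifts away. When such runs are too rare, counting positive outputs detects the target sooner. Theorem 2 shows that no other way of fusing views has a smaller exponent than the better of these two methods.

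The model has clear limits. Slips occur before every view, the background offers no landmarks, and recognition errors are conditionally independent. The proofs also use $\sum h_k<\infty$, so they do not cover one or two dimensions. We leave those cases open, along with the question of whether the factors $N^{o(1)}$ can be replaced by constants.

## 6. Conclusions

We have determined the exponents of detection and localization for a noisy sensor with a bounded field of view that accumulates dead-reckoning errors in a periodic 3D space without landmarks. Such errors always make the search superlinear. The two tasks have the same exponent until it reaches 2. Beyond that point detection remains quadratic, while localization can have an arbitrarily large exponent or be impossible.
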